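# The possible histories of semantic illusions in deep linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network that learns the properties of items can pass through false beliefs that none of its data support. We ask which histories of belief a typical fact can have, and how wrong they can become. For environments of true/false facts we give a complete answer. The belief in a random fact is a sum of uncorrelated contributions, one for each singular value, and every process of this form is a limit of actual belief histories. It follows that the worst-case peak error equals a factorization norm of the network's learning curves. From initial weights of scale $\sigma$, this error is $1$ for a shallow network, $\frac2\pi\ln\ln\frac1\sigma+O(1)$ with one hidden layer, and $\frac{D-2}{\pi}\ln\frac1\sigma+O(1)$ with $D\ge3$ weight layers. In suitable environments nearly every fact is at some time wrong by this amount. Yet each of these environments has an asymptotically illusion-free twin with the same limiting loss curve and representational similarity.

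---

Children sometimes assert things that experience cannot have taught them, for instance that worms have bones [1]. Saxe, McClelland and Ganguli [2] traced such *illusory correlations* to depth. A deep linear network acquires the singular modes of its environment one after another, and these modes can push a given prediction in opposite directions. They estimated how long an illusion lasts and showed that shallow networks have none. More recently, Gusev, Golikov and Yarotsky [3] proved that training accuracy can collapse to zero while a network's outputs are still vanishingly small.

These results leave the size and prevalence of illusions open. The total error falls throughout learning, so few facts can be badly wrong at once. But facts could take turns. If each is judged at its own worst moment, how wrong can the typical fact be? More basically, what rules must its history obey?

The nearest answers come from orthogonal series. Partial sums of $n$ orthogonal terms can exceed their total by a factor of order $\ln n$ in mean square, and by no more [4]. A singular value expansion is more constrained, since its terms have orthogonal row *and* column spaces and arrive in order of strength. For convolution operators, Körner [5] and Nielsen [6] showed that such expansions can still diverge, by realizing particular tree-indexed examples. For freely reordered Fourier and Walsh series, Karagulyan [7] and Lewko [8] attained the order $\ln n$ in mean square, and $\sqrt{\ln n}$ on sets of fixed measure.

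Here we show that the extra structure of the singular value decomposition (SVD) places no constraint on the history of a random fact, even when all facts are binary. This replaces individual examples by a characterization. We then use it to find the worst illusions at every depth, with sharp leading constants. All proofs are in the Supplementary Material.

## A Deep Linear Network and Its Beliefs

As in [2], items are one-hot inputs. A *world* is a nonzero matrix $Y$ whose entry $Y_{mi}$ is the value of feature $m$ for item $i$. We choose units so that its operator norm satisfies $\|Y\|\le1$. A world is *binary* if every entry is $\pm\kappa$ for a single $\kappa>0$.

The network predicts $\hat Y=W^D\cdots W^1$ and follows gradient flow on $\frac12\|Y-\hat Y\|_F^2$. Each of $W^1,\dots,W^{D-1}$ starts as $\sigma$ times a square orthogonal matrix, where $0<\sigma\le1$, and the readout $W^D$ starts at zero (cf. [9]). This initialization knows nothing about the data, yet the modes decouple exactly, in the manner of [2, 10].

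Write $Y=\sum_\alpha Y_\alpha$, where $Y_\alpha$ collects the SVD terms with singular value $s_\alpha>0$. Then

$$\hat Y(t)=\sum_\alpha\phi(s_\alpha,t)\,Y_\alpha,\qquad \dot\phi=k(s\phi)(1-\phi),\qquad\phi(s,0)=0,\tag{1}$$

for a positive rate function $k$ that depends on $D$ and $\sigma$. A shallow network has $k=1$. With one hidden layer, $k(a)=\sqrt{\sigma^4+4a^2}$, which gives the sigmoidal law of [2] once $a\gg\sigma^2$.

Pick a fact $(m,i)$ uniformly at random from a binary world. The network's *belief* in it is

$$X(t)=\hat Y_{mi}(t)/Y_{mi}.$$

Belief starts at $0$ and tends to $1$. Negative values are illusions, and at $X=-1$ the network predicts the exact opposite of the truth.

## Characterizing Beliefs

### Orthogonality is the only constraint

Call $(s,Z)$ *admissible* if $s_1,\dots,s_L\in(0,1]$ are distinct levels and $Z_1,\dots,Z_L$ are bounded real random variables with

$$\sum_\alpha Z_\alpha=1,\qquad\mathbb E Z_\alpha Z_\beta=0\ \ (\alpha\ne\beta),\qquad\mu_\alpha:=\mathbb EZ_\alpha^2>0.\tag{2}$$

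The weights $\mu_\alpha$ then sum to one. Put $X_Z(t)=\sum_\alpha\phi(s_\alpha,t)Z_\alpha$.

**Theorem 1.** *In every binary world, $X=X_Z$ for some admissible $(s,Z)$. Conversely, for every admissible $(s,Z)$ there is a sequence of binary worlds, with their random facts coupled to $Z$, such that for every $D$ and $\sigma$,*

$$\mathbb E\sup_{t\ge0}|X(t)-X_Z(t)|^2\longrightarrow0.$$

The first statement is immediate: take $Z_\alpha=(Y_\alpha)_{mi}/Y_{mi}$. For the converse we build a world whose items are long words with one letter left blank, and whose modes are the different ways to fill the blank. The idea is adapted from port-based teleportation [11] and its use in nonlocal measurement [12]. Further work is needed to make the entries binary and to keep stray singular values from exceeding $1$.

### Regular hierarchies keep illusions small

The balanced trees of [2] are a benign case. There, the projection of item space onto the modes up to level $l$ averages over the level-$l$ categories. Because $\phi$ is nondecreasing in $s$, summation by parts in (1) writes each prediction as a convex combination of zero and category averages. Hence $|X(t)|\le1$ at every depth and initialization. Theorem 1 shows that this protection comes from the hierarchy and is not supplied by learning itself.

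## Measuring Illusions

### An exact formula for the worst case

By (2), $\mathbb E(2X(t)-1)^2\le1$. At any one time, therefore, at most a fraction $(1+2x)^{-2}$ of the facts have belief below $-x$. To judge each fact at its own worst time, define

$$\Gamma(D,\sigma)=\sup_{Y\text{ binary}}\Big(\mathbb E\sup_{t\ge0}|1-X(t)|^2\Big)^{1/2}.$$

The factorization norm $\gamma_2(R)$ of a matrix is the minimum of $\max_j\|p_j\|\max_\alpha\|q_\alpha\|$ over all representations $R_{j\alpha}=\langle p_j,q_\alpha\rangle$.

**Theorem 2.** *For every $D$ and $\sigma$,*

$$\Gamma(D,\sigma)=\sup\ \gamma_2\big([\,1-\phi(s_\alpha,t_j)\,]_{j,\alpha}\big),$$

*where the supremum is over finite sets of levels in $(0,1]$ and finite sets of times.*

The link between maximal partial sums and matrix norms is classical [13]. Theorem 1 is what makes the resulting bound attainable by a network.

### Growth of illusions with depth

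A shallow network has $X(t)=1-e^{-t}$, so $\Gamma(1,\sigma)=1$. For deeper networks, set

$$\Lambda=\begin{cases}\dfrac2\pi\ln\ln\dfrac1\sigma,&D=2,\\[2mm]\dfrac{D-2}\pi\ln\dfrac1\sigma,&D\ge3.\end{cases}$$

Let $\mathcal N$ count the *complete reversals* of a belief. It is the largest $r$ for which $X$ is alternately $\ge1$ and $\le-1$ at some times $t_0<\dots<t_r$.

**Theorem 3.** *Fix $D\ge2$ and $\eta>0$. For all sufficiently small $\sigma$, with positive constants depending only on $D$ and, where indicated, on $\eta$:*

1. *$|\Gamma(D,\sigma)-\Lambda|\le C$.*
2. *In some binary world, at least a fraction $1-\eta$ of the facts have $\inf_tX(t)\le-\Lambda+C_\eta$.*
3. *Every binary world has $\mathbb E\mathcal N\le C\Lambda^2$. In some binary world, at least a fraction $1-\eta$ of the facts have $\mathcal N\ge c\Lambda^2$.*

The upper bounds hold whatever the size of the world. The reason is that a network can resolve only a limited number $n$ of developmental stages, since nearby singular values are learned together. We find $n\asymp\ln^2(1/\sigma)$ for $D=2$ and $n\asymp\sigma^{2-D}$ for $D\ge3$, so that $\Lambda=\frac1\pi\ln n+O(1)$. A related contrast between depths is known for the initialization needed to separate two modes [14].

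## Linking Illusions and Neural Representations

Could an experimenter detect these illusions from aggregate measurements? Networks trained on the same data can compute the same function with different representations [15]. Here the reverse dissociation appears across worlds: representations can agree while belief histories differ.

**Theorem 4.** *The worlds $Y$ of Theorem 1 can be paired with binary worlds $Y'$ on the same items so that:*

1. *beliefs in $Y'$ converge, in the sense of Theorem 1, to a process whose paths all increase;*
2. *$\|Y^TY-Y'^TY'\|_F=o(\|Y^TY\|_F)$, and the hidden similarity matrices obey the same bound at each fixed time;*
3. *the normalized loss curves converge uniformly to the same limit.*

Thus neither the spectrum nor the stage-like course of learning forces substantial illusions. The same limiting measurements fit a learner that is badly misled about nearly everything and one that is almost never misled.

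## Discussion

The statistical law governing a typical belief is orthogonality of the contributions of different stages, and nothing more. Depth and initialization enter through the number of stages the network can resolve. Smaller initial weights give cleaner transitions, but they also permit larger and more frequent illusions. The cost grows very slowly with one hidden layer and exponentially faster with two.

Our worlds are designed and extremely large. We do not determine the smallest world that produces a given illusion, so the size-dependent bounds of [7, 8] are not superseded, and we make no claim about natural data. We also assume one-hot inputs and the initialization above. It would be interesting to know which properties of real semantic domains, short of an exact hierarchy, keep illusions bounded.

## References

1. S. Carey, *Conceptual Change in Childhood* (MIT Press, 1985).
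2. A. M. Saxe, J. L. McClelland, S. Ganguli, A mathematical theory of semantic development in deep neural networks, arXiv:1810.10531.
3. Y. Gusev, E. Golikov, D. Yarotsky, The accuracy well: nonmonotone accuracy dynamics at vanishing initialization, arXiv:2610.20439.
4. H. Rademacher, *Math. Ann.* 87 (1922); D. Menshov, *Fund. Math.* 4 (1923). See B. Kashin, A. Saakyan, *Orthogonal Series* (AMS, 1989).
5. T. W. Körner, Divergence of decreasing rearranged Fourier series, *Ann. Math.* 144 (1996).
6. M. Nielsen, Divergence of decreasing rearranged Fourier series on every infinite compact abelian group, arXiv:2609.03506.
7. G. A. Karagulyan, On Weyl multipliers of the rearranged trigonometric system, arXiv:2004.01003.
8. M. Lewko, On Kolmogorov's rearrangement problem and Garsia's conjecture, arXiv:2609.18491.
9. L. Wu, Q. Wang, C. Ma, Global convergence of gradient descent for deep linear residual networks, NeurIPS (2019).
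10. A. M. Saxe, J. L. McClelland, S. Ganguli, Exact solutions to the nonlinear dynamics of learning in deep linear neural networks, arXiv:1312.6120.
11. S. Ishizaka, T. Hiroshima, *Phys. Rev. Lett.* 101, 240501 (2008).
12. S. Beigi, R. König, *New J. Phys.* 13, 093036 (2011).
13. S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970).
14. D. Gissin, S. Shalev-Shwartz, A. Daniely, The implicit bias of depth, ICLR (2020).
15. L. Braun, E. Grant, A. M. Saxe, Not all solutions are created equal, arXiv:2609.38998.
16. T. Lee, A. Shraibman, R. Špalek, A direct product theorem for discrepancy, CCC (2008).
17. G. Bennett, Schur multipliers, *Duke Math. J.* 44 (1977); H. Fichtenberger, M. Henzinger, J. Upadhyay, Constant matters, ICML (2023).
18. A. Lewko, M. Lewko, Estimates for the square variation of partial sums of Fourier series and their rearrangements, *J. Funct. Anal.* 262 (2012).

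---

# Supplementary Material

## A Deep Linear Network and Its Beliefs

After rotating the hidden layers, we may assume they start at $\sigma I$. Let $v_\nu$ be a complete orthonormal set of right singular vectors, and let $u_\nu$ be the corresponding left vectors for the nonzero singular values. Gradient flow preserves the form

$$W^l=\sum_\nu g_\nu v_\nu v_\nu^T\quad(l<D),\qquad W^D=\sum_\nu b_\nu u_\nu v_\nu^T,$$

where $b_\nu=0$ on null modes. For a mode of strength $s$, put $a=bg^{D-1}$. Then

$$\dot b=g^{D-1}(s-a),\qquad\dot g=bg^{D-2}(s-a).$$

Hence $g^2=\sigma^2+b^2$, and $\dot a=k(a)(s-a)$ with

$$k(a)=g^{2D-2}+(D-1)b^2g^{2D-4}.$$

Setting $\phi=a/s$ gives (1), which also defines $\phi$ continuously at $s=0$. The function $k$ is continuous and nondecreasing, and strictly increasing if $D\ge2$. In particular,

$$\hat Y(t)=\phi\big(\sqrt{YY^T},t\big)Y,\qquad0\le\dot\phi\le k(1)e^{-k(0)t}.\tag{3}$$

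## Characterizing Beliefs

In a binary world, the variables $Z_\alpha=(Y_\alpha)_{mi}/Y_{mi}$ satisfy $\mathbb EZ_\alpha Z_\beta=\langle Y_\alpha,Y_\beta\rangle/\|Y\|_F^2$. This proves the first part of Theorem 1. For the converse, fix an admissible $(s,Z)$ and let $Q$ be a large integer.

### Splitting the process into signs

Put $d_\alpha=\lceil Q\mu_\alpha/s_\alpha^2\rceil$ and $d=\sum_\alpha d_\alpha$. Partition the alphabet $[d]$ into blocks $B_\alpha$ of sizes $d_\alpha$.

**Lemma 1.** *For large $Q$ there is a random vector $w\in\{\pm1,\pm i\}^d$, coupled to $Z$, with the following properties.*

1. *$\mathbb E\,\overline{w(x)}w(y)=\delta_{xy}$.*
2. *The variables $\xi_\alpha(w)=s_\alpha Q^{-1/2}\sum_{x\in B_\alpha}w(x)$ satisfy $|\xi_\alpha-Z_\alpha|=O(Q^{-1/2})$ surely.*
3. *For $x\ne y$ there is a function $h_{xy}(w)$ of mean zero with $\mathbb E[h_{xy}\overline{w(x')}w(y')]=\delta_{xx'}\delta_{yy'}$.*

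*Proof.* Splitting a function into sign-valued orthonormal pieces is a classical device (see [4]). Given $Z$, independently round each $\lambda_\alpha Z_\alpha$, without bias, to one of the two neighbouring points of $d_\alpha+2\mathbb Z$. Call the result $K_\alpha$. Then $\mathbb EK_\alpha K_\beta=0$ for $\alpha\ne\beta$.

The quantity $\mathbb EK_\alpha^2-\lambda_\alpha^2\mu_\alpha$ lies in $[0,1]$ and is continuous in $\lambda_\alpha$. We can therefore choose $\lambda_\alpha>0$ so that $\mathbb EK_\alpha^2=d_\alpha$. This gives $\lambda_\alpha=(1+O(1/Q))\sqrt Q/s_\alpha$, and $|K_\alpha|\le d_\alpha$ for large $Q$.

Independently on each block, choose a uniform sign vector with sum $K_\alpha$. Distinct coordinates in one block have correlation $(\mathbb EK_\alpha^2-d_\alpha)/(d_\alpha(d_\alpha-1))=0$. Coordinates in different blocks have correlation $\mathbb EK_\alpha K_\beta/(d_\alpha d_\beta)=0$. Thus properties 1 and 2 hold.

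Finally, choose a uniform pair of coordinates and multiply them by independent uniform fourth roots of unity. Properties 1 and 2 persist. For property 3, take the conditional expectation, given $w$, of

$$\tbinom d2\,\mathbf 1[\text{the pair is }\{x,y\}]\;w(x)\overline{w(y)}.$$

Averaging over the two roots verifies both required identities. ∎

### A world of words with one blank

Keep $Q$ fixed, let $M\to\infty$, and put $N=dM+1$.

- An *item* $(j,u)$ consists of a blank position $j\in[N]$ and a word $u$ on the other positions that uses each letter exactly $M$ times.
- A *feature* is a sequence $\mathbf w=(w_1,\dots,w_N)$ of independent copies of $w$. For now, features are weighted by their probabilities.

For each letter $x$, define an operator from $\ell^2(\text{items})$ to $L^2(\text{features})$ by the kernel

$$G_x(\mathbf w;j,u)=(M+1)^{-1/2}\,w_j(x)\prod_{l\ne j}w_l(u_l).$$

Let $v:\mathbb C^d\to L^2(w)$ send $e_x$ to $w(x)$. By Lemma 1, $v$ and $V=v^{\otimes N}$ are isometries. We have $G_x=VJ_x/\sqrt{M+1}$, where $J_x$ sends an item to the word obtained by filling its blank with $x$.

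Let $\Pi_x$ project onto the words with $M+1$ copies of $x$ and $M$ copies of every other letter. Let $\Delta_{xy}$ be the sum, over all positions, of the operator $e_xe_y^*$ that changes a $y$ at that position into an $x$. Counting blanks gives, for $x\ne y$,

$$G_x^*G_y=0,\qquad G_xG_x^*=V\Pi_xV^*,\qquad G_xG_y^*=\frac{V\Delta_{xy}\Pi_yV^*}{M+1}.\tag{4}$$

The last operator is not small in norm. We make it small by deleting a few features.

Let $H_{xy}$ denote multiplication by $\sum_jh_{xy}(w_j)$. Lemma 1 says that $v^*h_{xy}v=e_xe_y^*$. Hence $h_{xy}v=v\,e_xe_y^*+r$, where $\|r\|\le\|h_{xy}\|_\infty$ and the range of $r$ is orthogonal to that of $v$. It follows that $H_{xy}V-V\Delta_{xy}$ is a sum of $N$ tensor products, each with $r$ in one position and $v$ in the others. Their ranges are mutually orthogonal, so

$$\|H_{xy}V-V\Delta_{xy}\|\le\sqrt N\,\|h_{xy}\|_\infty.$$

Retain the features for which $|\sum_jh_{xy}(w_j)|\le N^{2/3}$ for all $x\ne y$, and let $T$ project onto them. By Chebyshev's inequality their total weight tends to one. Also $\|TV\Delta_{xy}\|=O(N^{2/3})$. Since the entries of $G_x$ have constant modulus, we conclude that

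$$\|TG_xG_y^*\|\to0\quad(x\ne y),\qquad\|(1-T)G_x\|_F=o(\|G_x\|_F).\tag{5}$$

Write $s(x)=s_\alpha$ for $x\in B_\alpha$, and define

$$A_\alpha=s_\alpha\sum_{x\in B_\alpha}TG_x,\qquad A=\sum_\alpha A_\alpha,\qquad\Omega=\sum_xs(x)^2\,V\Pi_xV^*.$$

The projections $V\Pi_xV^*$ are mutually orthogonal, so $\|\Omega\|\le1$ and $\Omega G_x=s(x)^2G_x$. By (4) and (5), $\|AA^*-T\Omega T\|\to0$.

On retained features, the entry of $A_\alpha$ is $\kappa\zeta\xi_\alpha(w_j)$. Here $\kappa=\sqrt{Q/(M+1)}$, and $\zeta=\prod_{l\ne j}w_l(u_l)$ is a fourth root of unity that does not depend on $\alpha$. In particular, $\|A\|_F\asymp\|G_x\|_F$ for fixed large $Q$.

Now let $Q\to\infty$, with $M=M(Q)$ growing fast enough. We obtain three properties.

- **(a)** $\|A\|\le1+o(1)$.
- **(b)** $\|AA^*A_\alpha-s_\alpha^2A_\alpha\|_F=o(\|A\|_F)$.
- **(c)** The entries of $A_\alpha$ are $\kappa\zeta\xi_\alpha$, where the $\xi_\alpha$ are uniformly bounded and $\sum_\alpha\xi_\alpha\to1$ uniformly. At a random entry, $(\xi_\alpha)$ can be coupled to converge to $Z$ in mean square.

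Property (b) follows from $T\Omega TG_x=s(x)^2TG_x-T\Omega(1-T)G_x$ and (5). Property (c) follows from Lemma 1, because conditioning on retention changes the law of $w_j$ by $o(1)$ in total variation.

### Making the world binary

Each of the next three operations is applied to all the $A_\alpha$ and preserves (a)–(c), with a new value of $\kappa$.

First, approximate the feature weights by rationals. Repeat each row in proportion to its weight, and normalize. This gives ordinary matrices whose rows have equal weight.

Second, multiply by $e^{i\pi/4}$ and replace each complex entry by its standard real $2\times2$ block. This respects products and adjoints, preserves operator norms, and multiplies Frobenius norms by $\sqrt2$. An entry $\kappa\zeta\xi$ becomes four entries $\pm(\kappa/\sqrt2)(\operatorname{Re}\xi\pm\operatorname{Im}\xi)$, whose leading signs depend only on $\zeta$. So the matrices are now real and $\zeta=\pm1$.

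Third, divide by a factor $1+o(1)$ so that $\|A\|<1$ and every entry of $A$ has modulus at most $\kappa$. Then tensor with the $q\times q$ matrix whose entries are all $1/q$.

Now obtain $Y$ by rounding each entry of $A$, independently and without bias, to $\pm\kappa$. For fixed $Q$, the error matrix has dimensions $O(q)$ and independent centred entries of size $O(1/q)$. Therefore

$$\mathbb E\|Y-A\|^4\le\mathbb E\operatorname{tr}\big[(Y-A)(Y-A)^T\big]^2=O(1/q).$$

By (c), each entry has variance $o(\kappa^2)$ as $Q\to\infty$. Taking $q=q(Q)$ large, Markov's inequality supplies a binary $Y$ with

$$\|Y\|\le1,\qquad\|Y-A\|=o(1),\qquad\|Y-A\|_F=o(\|Y\|_F).\tag{6}$$

The sign of $Y$ agrees with $\zeta$ on all but a vanishing fraction of entries. Hence $(A_\alpha)_{mi}/Y_{mi}\to Z_\alpha$ in mean square.

### Convergence of entire histories

By (b) and (6), $\|YY^TA_\alpha-s_\alpha^2A_\alpha\|_F=o(\|Y\|_F)$. Iterating this relation and approximating by polynomials gives, for every continuous $f$ on $[0,1]$,

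$$\Big\|f(YY^T)Y-\sum_\alpha f(s_\alpha^2)A_\alpha\Big\|_F=o(\|Y\|_F).\tag{7}$$

Take $f(\lambda)=\dot\phi(\sqrt\lambda,t)$. Then $\|\dot X(t)-\dot X_Z(t)\|_2\to0$ for each $t$, where $\|\cdot\|_2$ is the root mean square. By (2) and (3), this norm is at most $2k(1)e^{-k(0)t}$. Minkowski's inequality and dominated convergence give

$$\Big\|\sup_t|X-X_Z|\Big\|_2\le\int_0^\infty\|\dot X-\dot X_Z\|_2\,dt\longrightarrow0.$$

The construction did not use $D$ or $\sigma$. This proves Theorem 1. ∎

## Measuring Illusions

### An exact formula for the worst case

Fix finitely many times and write $R_{j\alpha}=1-\phi(s_\alpha,t_j)$, so that $1-X_Z(t_j)=\sum_\alpha R_{j\alpha}Z_\alpha$. If $R_{j\alpha}=\langle p_j,q_\alpha\rangle$, then (2) gives

$$\mathbb E\max_j|1-X_Z(t_j)|^2\le\max_j\|p_j\|^2\;\mathbb E\Big\|\sum_\alpha Z_\alpha q_\alpha\Big\|^2\le\max_j\|p_j\|^2\max_\alpha\|q_\alpha\|^2.$$

Exhausting a dense set of times proves the upper bound in Theorem 2.

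For the lower bound, add levels or times until $R$ is square. We use the duality formula [16, Theorem 9]

$$\gamma_2(R)=\max_{\|u\|=\|v\|=1}\|\operatorname{diag}(u)R\operatorname{diag}(v)\|_{\rm tr}=\max_{u,v,O}\sum_{j,\alpha}u_jR_{j\alpha}v_\alpha O_{j\alpha},$$

where $O$ ranges over orthogonal matrices. At an arbitrarily small loss, we may assume that neither $v$ nor $p=Ov$ has a zero coordinate.

Choose $J=j$ with probability $p_j^2$, and set $Z_\alpha=O_{J\alpha}v_\alpha/p_J$. Then $\sum_\alpha Z_\alpha=1$ and $\mathbb EZ_\alpha Z_\beta=v_\alpha^2\delta_{\alpha\beta}$, so $Z$ is admissible. By Cauchy–Schwarz,

$$\mathbb E|1-X_Z(t_J)|^2=\sum_j\Big(\sum_\alpha R_{j\alpha}v_\alpha O_{j\alpha}\Big)^2\ge\Big(\sum_{j,\alpha}u_jR_{j\alpha}v_\alpha O_{j\alpha}\Big)^2.$$

Theorem 1 transfers this bound to binary worlds, which proves Theorem 2. ∎

### Counting developmental stages

From now on $D\ge2$, $\sigma$ is small, and unmarked constants depend only on $D$. Put $\epsilon=\sigma^D$ and $p=2-2/D$. Since $g^D\asymp a+\epsilon$, we have

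$$k(a)\asymp(a+\epsilon)^p,\qquad k(sx)\ge c\,x^2k(s)\quad(0\le x\le1).\tag{8}$$

A mode of strength $s\in[0,1]$ is half learned at time

$$\tau(s)=\int_0^{1/2}\frac{dx}{k(sx)(1-x)}\asymp\frac{\ell(s)}{s+\epsilon},\qquad\ell(s)=\begin{cases}\ln(2+s/\epsilon),&D=2,\\ \sigma^{2-D},&D\ge3.\end{cases}\tag{9}$$

The function $\tau$ is continuous and strictly decreasing, and $k(s)\tau(s)\ge\ln2$.

We introduce a clock that runs at the rate of the mode currently being learned. Define $\rho(\tau(s))=k(s)$, and extend $\rho$ as a constant on each side of $[\tau(1),\tau(0)]$. Put

$$\theta(t)=\int_{\tau(1)}^t\rho,\qquad\theta_s=\theta(\tau(s)),\qquad n=\theta_0.$$

The rate $\rho$ is nonincreasing. Moreover, $k(s)\tau(s)^2\asymp(s+\epsilon)^{p-2}\ell(s)^2$ is decreasing up to a constant factor. Hence

$$t^2\rho(t)\le C\,t'^2\rho(t')\qquad(t\le t').\tag{10}$$

Let $\psi(x)=\min(1,\max(0,x))$ be the unit ramp, and write $\|f\|_{H^1}^2=\int(f^2+f'^2)\,d\theta$.

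**Lemma 2.** *We have $\frac1\pi\ln n=\Lambda+O(1)$. In clock time, for every $s\in(0,1]$,*

$$\phi(s,\cdot)=\psi(\theta-\lfloor\theta_s\rfloor)+e_s(\theta),\qquad\|e_s\|_{H^1}\le C.$$

*Proof.* By (9), there is a constant $b>1$ such that $\tau(u/b)\ge2\tau(u)$ whenever $u/b\ge\epsilon$. For such $u$, the clock advance between these two times is comparable to $k(u)\tau(u)\asymp u^{p-1}\ell(u)$. The advance from $\tau(b\epsilon)$ to $\tau(0)$ is $O(1)$. Summing over $u=1,b^{-1},b^{-2},\dots$ gives $n\asymp\ln^2(1/\sigma)$ for $D=2$ and $n\asymp\sigma^{2-D}$ for $D\ge3$.

Now fix $s$, abbreviate $\tau=\tau(s)$ and $k_*=k(s)$, and put $y=k_*|t-\tau|$. A unit step at $\theta_s$ differs from the stated ramp by $O(1)$ in $L^2$. It therefore suffices to show

$$\int_0^\infty\Big[(\phi-\mathbf 1_{t\ge\tau})^2\rho+\dot\phi^2/\rho\Big]dt\le C.$$

*After the half-time.* For $t\ge\tau$, equations (1) and (8) give $1-\phi\le e^{-cy}$ and $\dot\phi\le k_*e^{-cy}$. By (10) and $k_*\tau\ge\ln2$, we have $ck_*(1+y)^{-2}\le\rho\le k_*$. Both terms therefore have bounded integrals.

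*Before the half-time.* For $t\le\tau$ we have $\dot\phi\le k_*\le\rho$, so the second term contributes at most $1/2$. By (8),

$$\tau-t=\int_\phi^{1/2}\frac{dx}{k(sx)(1-x)}\le\frac C{k_*\phi},$$

and so $\phi\le C/(1+y)$. On $[\tau/2,\tau]$, (10) gives $\rho\le Ck_*$, which bounds the first term there.

It remains to treat $[0,\tau/2]$. The function $-\ln(1-\phi)$ is convex in $t$ and vanishes at zero. Comparing with its value at $\tau/2$ gives $\phi\le C(t/\tau)/(k_*\tau)$. By (10), $\rho\le Ck_*(\tau/t)^2$. The remaining integral is thus at most $C/(k_*\tau)\le C$. ∎

Consequently, every admissible process decomposes as

$$X_Z=\sum_\alpha\psi(\theta-\lfloor\theta_{s_\alpha}\rfloor)Z_\alpha+\mathcal E,\qquad\mathbb E\|\mathcal E\|_{H^1}^2=\sum_\alpha\mu_\alpha\|e_{s_\alpha}\|_{H^1}^2\le C.\tag{11}$$

On a half-line, $\sup\mathcal E^2\le\|\mathcal E\|_{H^1}^2$. The first term of (11) linearly interpolates the partial sums $S_j$ of $m\le n+1$ orthogonal variables $\tilde Z_j$ whose second moments sum to one.

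### Growth of illusions with depth

**Upper bound on the peak.** We use the Toeplitz factorization of [17]. Let $B$ be the lower triangular Toeplitz matrix with entries $b_j=\binom{2j}j4^{-j}$, the coefficients of $(1-x)^{-1/2}$. Then $S=B^2\tilde Z$.

Every row and column of $B$ has squared norm at most $\sum_{j<m}b_j^2$. Since $b_j^2\le1/(\pi j)$ for $j\ge1$, this is at most $\frac1\pi\ln m+2$. The argument for the upper bound in Theorem 2 gives

$$\big\|\max_j|S_j|\big\|_2\le\tfrac1\pi\ln m+2.$$

With (11), this proves $\Gamma\le\Lambda+C$.

**Lower bound on the peak.** We use a cyclic form of the classical Hilbert-matrix example for orthogonal series (see [4]):

$$O_{j\alpha}=\frac1m\Big(1+\cot\frac{\pi(\alpha-j-\frac12)}m\Big),\qquad1\le j,\alpha\le m.$$

Along each row the cotangents sum to $0$, and their squares sum to $m^2-m$. The identity $\cot x\cot y=-1+\cot(y-x)(\cot x-\cot y)$ shows that their products between distinct rows sum to $-m$. Hence $O$ is orthogonal and its rows sum to one.

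For a uniform row index $J$, the vector $Z_\alpha=O_{J\alpha}$ therefore satisfies (2). Using the antisymmetry of the cotangent about $\pi/2$, and $\cot x\ge1/x-1$ on $(0,\pi/2]$, we obtain for $J<m$

$$\sum_{\alpha\le J}O_{J\alpha}=\frac Jm-\frac1m\sum_{r=0}^{J-1}\cot\frac{\pi(r+\frac12)}m\le2-\frac1\pi\ln\min(J,m-J).\tag{12}$$

Take $m=\lfloor n\rfloor$, and choose the levels so that $\theta_{s_\alpha}=\alpha-1$. At clock time $J$, the first term of (11) is exactly the sum in (12). That sum is at most $-\Lambda+C_\eta$ with probability at least $1-\eta/3$. By Markov's inequality, $\sup|\mathcal E|\le C_\eta$ with probability at least $1-\eta/3$.

Theorem 1 now proves part 2 of Theorem 3. The same estimates in mean, using $\mathbb E\ln\max(1,\min(J,m-J))=\ln m-O(1)$, give $\Gamma\ge\Lambda-C$. This completes part 1.

**Upper bound on reversals.** Define the square variation by

$$V_2(f)^2=\sup_{t_0<t_1<\cdots}\sum_j|f(t_j)-f(t_{j-1})|^2,$$

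so that $4\mathcal N\le V_2(X)^2$. Partial sums of $m\ge2$ orthogonal variables of total second moment one satisfy $\mathbb EV_2(S)^2\le C\ln^2m$ [18]. Linear interpolation does not increase square variation.

We also have $V_2(\mathcal E)^2\le C\|\mathcal E\|_{H^1}^2$. To see this, apply Cauchy–Schwarz on intervals of length at most one, and bound the endpoint values by the local $H^1$ norm on longer intervals. Thus (11) gives $\mathbb E\mathcal N\le C\Lambda^2$.

**Lower bound on reversals.** Let $4^h$ be the largest power of four not exceeding $(\Lambda/12)^2$, and put

$$U=\big(\tfrac12\mathbf 1\mathbf 1^T-I_4\big)^{\otimes h}.$$

This matrix is orthogonal, with entries $\pm2^{-h}$ and row sums one. In lexicographic order, the partial sums of each row have modulus at most $3\sum_{l\ge1}2^{-l}=3$. Each aligned group of four entries contains both signs.

Take $m=\lfloor n/4^h\rfloor$, and let $Z$ be a uniformly chosen row $(I,J)$ of $U\otimes O$. Choose the levels as before. For small $\sigma$, the sum in (12) is at most $-\Lambda/2$ with probability at least $1-\eta/3$.

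On this event, consider position $J$ within the $i$th block of $m$ terms. The partial sum there equals $\sum_{i'<i}U_{Ii'}$ plus $U_{Ii}$ times the sum in (12). The second term has modulus at least $6$. So each of the $4^{h-1}$ groups of four blocks contains a partial sum $\ge3$ and a partial sum $\le-3$.

The number of integer clock times at which $|\mathcal E|>1$ is at most $C\|\mathcal E\|_{H^1}^2$. This is at most $C_\eta$ with probability at least $1-\eta/3$. By Theorem 1, some binary world has $\sup|X-X_Z|\le1$ with probability at least $1-\eta/3$. On the intersection of these events,

$$\mathcal N\ge4^{h-1}-C_\eta\ge c\Lambda^2.$$

This completes the proof of Theorem 3. ∎

## Linking Illusions and Neural Representations

Choose $J=\alpha$ with probability $\mu_\alpha$, and let $Z'_\alpha=\mathbf 1[J=\alpha]$. Then $(s,Z')$ is admissible with the same weights as $Z$, and $X_{Z'}(t)=\phi(s_J,t)$ is increasing. Run the construction for $Z$ and $Z'$ with common values of $Q$, $M$ and $q$. The two worlds have the same items, and Theorem 1 gives part 1 of Theorem 4.

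By (4) and (5), before conversion to binary form,

$$\Big\|A^*A-\sum_x\frac{s(x)^2}{M+1}J_x^*J_x\Big\|_F=o(\|A\|_F).$$

The sum does not depend on the law of $w$, so it is the same for both worlds, as is the asymptotic value of $\|A\|_F$. Passing to real matrices and tensoring act identically on the two Gram matrices. Approximating the weights and rescaling contribute negligible errors. So does rounding, because

$$\|Y^TY-A^TA\|_F\le2\|Y-A\|_F.$$

Thus $\|Y^TY-Y'^TY'\|_F=o(\|Y\|_F)$. Applying (7) with $f(\lambda)=\lambda$ shows that $\|Y^TY\|_F\ge\|YY^TY\|_F$ is at least a constant multiple of $\|Y\|_F$. This gives the first bound in part 2.

The similarity matrix of hidden layer $l$ is $\sum_\nu g_\nu^{2l}v_\nu v_\nu^T$. At a fixed time, $b$ is a smooth odd function of $s$, so $g^{2l}=(\sigma^2+b^2)^l$ is a Lipschitz function of $s^2$. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm, which completes part 2.

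Finally, the normalized loss is $\mathbb E(1-X(t))^2$. By Theorem 1 and (2), in both worlds it converges uniformly in $t$ to $\sum_\alpha\mu_\alpha(1-\phi(s_\alpha,t))^2$. This proves Theorem 4. ∎
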